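# Risk Aversion Need Not Settle Equilibrium Selection in Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-population best response with mutations when agents evaluate payoffs by the entropic risk measure with parameter $\beta$. Mohammadi, Gao, and Zhang proved that large, sufficiently risk-averse populations select a *strongly maximin* equilibrium if there is one. We show that, once this hypothesis is relaxed, the selection need not even converge as $\beta\to-\infty$. For every $k\ge77$, we construct an open set of symmetric $k$-action coordination games in which one equilibrium is payoff-dominant, risk-dominant, and strictly maximin, and violates just one of the $k-1$ inequalities defining strong maximin. Outside a set of $\beta<0$ of finite measure, and for population sizes above a fixed power of $e^{|\beta|}$, this equilibrium is selected when $\lfloor e^{\gamma|\beta|}\rfloor$ is even, and a second one is selected when it is odd. Here $\gamma>0$ is the difference of two payoffs. We then determine what can replace the even numbers. With more actions, every context-sensitive set of integers occurs on an open set of games. For rational payoffs and rational $\gamma$, under the same type of population bound, no other set occurs.

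**Keywords:** Risk Aversion, Stochastic Stability, Coordination Games, Maximin, Non-Convergence

## 1 Introduction

Stochastic stability selects among strict equilibria by asking where a population spends its time when mistakes are rare [3, 4]. The answer depends on how agents evaluate the lottery created by random matching. Nax and Newton [6] associated risk aversion with maximin conventions and risk seeking with payoff-dominant ones. Sawa and Wu [7] studied super-dominant equilibria, which combine the two properties, under reference-dependent preferences.

Mohammadi, Gao, and Zhang [1] turned the risk attitude into a single parameter $\beta$ by using the entropic risk measure. In symmetric $2\times2$ coordination games, they showed that the large-population selection switches at most once as $\beta$ varies, from the maximin equilibrium to the payoff-dominant one. A sequel treats heterogeneous risk attitudes with two actions [2]. For $k$-action coordination games under best response with mutations, [1, Theorem 11] shows that sufficiently risk-seeking agents select the payoff-dominant equilibrium. Its risk-averse counterpart needs the more restrictive hypothesis of strong maximin. This leaves a natural question: what do very risk-averse agents select when that hypothesis fails?

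One might expect the maximin equilibrium, or at least some definite equilibrium for generic payoffs, since every payoff comparison involves only a finite sum of exponentials in $\beta$. We show that neither expectation is correct. On an open set of games with any given number $k\ge77$ of actions, the large-population selection alternates between two equilibria forever, according to the parity of $\lfloor e^{\gamma|\beta|}\rfloor$ (Theorem 8). One of the two is payoff-dominant, risk-dominant, strictly maximin, and selected for every $\beta\ge0$. It would be strongly maximin if a single payoff were lowered. Thus, not even one inequality can be dropped from the risk-averse theorem of [1].

Furthermore, we characterize the possible patterns of alternation. Suppose that the selection is governed by whether $\lfloor e^{\gamma|\beta|}\rfloor$ lies in a set $W$, for population sizes above a fixed power of $e^{|\beta|}$ and with $e^{\gamma|\beta|}$ not too close to an integer. For rational payoffs and rational $\gamma$, this is possible exactly when $W$ is context-sensitive, and every such $W$ occurs on an open set of games (Theorem 9). For instance, the selection can be governed by primality.

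Machines have been embedded in learning dynamics before, notably in replicator dynamics [8, 9]. Non-convergence in a limiting parameter is also known for Gibbs measures at low temperature [10, 11]. Our control mechanism is in the spirit of constraint logic [12], and our use of counters follows [13]. The difficulty here is that a payoff perturbation of any fixed size changes the relevant coefficients by factors exponential in $|\beta|$, while parity requires exact counting. We overcome this by making the population measure one quantity with a single, repeatedly used scoop. A perturbation then changes only the units and the size of the scoop.

## 2 Preliminaries

A symmetric game has action set $S=\{1,\dots,k\}$ and payoff matrix $A=(a_{ij})$, where $a_{ij}$ is the payoff to $i$ against $j$. It is a *coordination game* if $a_{jj}>a_{ij}$ whenever $i\ne j$. We identify an action with its diagonal equilibrium.

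**Definition 1 (Refinements).** Action $i$ is *payoff-dominant* if $a_{ii}>a_{jj}$ for all $j\ne i$. It is *strictly maximin* if $\min_l a_{il}>\min_l a_{jl}$ for all $j\ne i$. It is *strongly maximin* [1] if
$$\min_l a_{il}>a_{ji}\qquad\text{for all }j\ne i.\tag{1}$$
It is *$\frac13$-dominant* if it is the unique expected-payoff best response to every mixture that gives it probability at least $\frac13$. This implies that it risk-dominates every other action.

**Definition 2 (Context-sensitive set).** A set $W$ of positive integers is *context-sensitive* if the binary expansions of its elements form a context-sensitive language. By [14], this holds exactly when a nondeterministic Turing machine accepts the elements $n$ of $W$, and no other integers, in space $O(\log n)$.

## 3 Risk-Averse Evolutionary Dynamics & Stochastic Stability

### 3.1 Risk-Sensitive Best Response with Mutations

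We use the model of [1, Section 6]. A population of $N$ agents has state $x\in\Delta_k^N$, the set of probability vectors with coordinates in $\frac1N\mathbb Z$. At the vertex $e_i$, everyone plays $i$. Action $i$ is evaluated by
$$F_{\beta,i}(x)=\frac1\beta\log\sum_jx_je^{\beta a_{ij}},$$
or by its expected payoff if $\beta=0$. Let $\mathrm{BR}(x)$ be the set of maximizers.

Under RS-BRM with noise level $\eta$, one uniformly drawn agent revises in each period. She chooses uniformly from $\mathrm{BR}(x)$ with probability $1-e^{-1/\eta}$, and uniformly from its complement otherwise. If all actions tie, she chooses uniformly from $S$. A state is *stochastically stable* if its stationary probability has a positive limit as $\eta\to0$. We say that it is *selected* if the limit is $1$.

Moving an agent to a different action $j$ costs $0$ if $j\in\mathrm{BR}(x)$. Otherwise the move costs $1$ and is called a *mutation*. We write $C^N(x,y)$ for the least total cost of a path from $x$ to $y$.

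### 3.2 A Framework for the Risk-Averse Regime

Fix a coordination game, $\beta<0$, and a normalizing constant $\lambda>0$. Put $t=e^{-\beta}$ and
$$D(i,j)=\lambda\,(t^{-a_{ij}}-t^{-a_{jj}}),\qquad D_i(x)=\sum_jD(i,j)x_j,\qquad V(x)=\min_iD_i(x).$$
Then $D(j,j)=0$, and $D(i,j)>0$ for $i\ne j$. We call $D_i$ the *loss* of action $i$.

**Lemma 1.** *The best responses are the minimizers of $D_i(x)$. Every zero-cost move strictly decreases $V$. Any move from $x$ increases $V$ by at most $\max_jD(b,j)/N$, for each $b\in\mathrm{BR}(x)$.*

*Proof.* Since $\beta<0$, maximizing $F_{\beta,i}(x)$ amounts to minimizing $\sum_jx_jt^{-a_{ij}}$, and the subtracted terms do not depend on $i$. If one agent moves from $i$ to $j$, producing $x'$, then
$$V(x')\le D_b(x')=V(x)+\frac{D(b,j)-D(b,i)}N.$$
This gives the last claim. Taking $b=j$ gives the second. ∎

A *$j$-tree* is a spanning tree on $S$ directed toward $j$. An edge $i\to i'$ has cost $C^N(e_i,e_{i'})$.

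**Proposition 2.** *In a coordination game with $\beta<0$, the stochastically stable states are the vertices $e_j$ for which the cheapest $j$-tree has least cost.*

*Proof.* Zero-cost moves cannot cycle, by Lemma 1. One is available at every state other than a vertex, and none is available at a vertex. So the vertices are exactly the recurrent classes of the zero-noise chain. Young's theorem [4, Theorem 4] states that, for a regular perturbation such as this one, the limiting stationary distribution is supported on exactly the recurrent classes of least tree cost. ∎

## 4 Non-Convergent Equilibrium Selection

### 4.1 Model and Setup

We build a game around an arbitrary program, and specialize to parity at the end.

**Definition 3 (Pebble program).** A *pebble program* has boxes $1,\dots,r$ and finitely many control states, including distinct initial and accepting states. Its finitely many instructions each lead from one control state to another, and are of two kinds:

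- $\mathsf{move}(i,j)$ transfers a pebble from box $i$ to box $j$, and is legal if box $i$ is nonempty;
- $\mathsf{zero}(i)$ changes no box, and is legal if box $i$ is empty.

On input $n$, there are $n$ pebbles, all in box $1$. A *run* is a sequence of legal instructions from the initial state, and $n$ is *accepted* if some run ends in the accepting state. The program *recognizes* $W$ if there is an integer $d\ge1$ such that, for all large $n$, every run has at most $n^d$ instructions, and $n$ is accepted exactly when $n\in W$.

Fix a program recognizing $W$, and put $\kappa=1/(100d)$.

#### Jugs and stages

Pebbles will be represented by water. Jug $0$ is a *scoop* of capacity $1$, jugs $1,\dots,r$ are the boxes, and jug $r+1$ is a *tank*, which initially holds all the water. Two symbols $y_i$ and $v_i$, called *levels*, stand for the water and the empty room in jug $i$.

A *stage* $p$ has a set $U_p$ of levels that may rise and a set $Z_p$ of levels that must vanish at its end.

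| Stage | Meaning | $U_p$ | $Z_p$ |
|---|---|---|---|
| $\mathsf{init}$ | all water is in the tank | $\emptyset$ | $\{y_0,\dots,y_r\}$ |
| $\mathsf{fill}(i)$ | fill the scoop from jug $i$ | $\{y_0,v_i\}$ | $\{v_0\}$ |
| $\mathsf{pour}(i,j)$ | empty jug $i$ into jug $j$ | $\{y_j,v_i\}$ | $\{y_i\}$ |
| $\mathsf{test}(i)$ | jug $i$ is empty | $\emptyset$ | $\{y_i\}$ |
| $\mathsf{fin}$ | stop | $\emptyset$ | $\emptyset$ |

The stages form a finite directed graph.

1. It begins with $\mathsf{init}$, which has no incoming edge.
2. Next comes a *loading loop* $\mathsf{fill}(r+1),\mathsf{pour}(0,1)$, which may be traversed any number of times, including zero.
3. The loop is left through $\mathsf{pour}(r+1,0),\mathsf{pour}(0,r+1)$. This certifies that at most one scoopful remains in the tank.
4. The control graph of the program follows. Each $\mathsf{move}(i,j)$ is replaced by its own pair $\mathsf{fill}(i),\mathsf{pour}(0,j)$, and each $\mathsf{zero}(i)$ by its own stage $\mathsf{test}(i)$.
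5. Instructions entering the accepting state also lead to $\mathsf{fin}$, which has no outgoing edge.

#### Actions

The game has the following actions.

- The *target* $z$ and the *home* $h$. These are actions $1$ and $2$.
- The levels $y_i,v_i$, for $0\le i\le r+1$.
- The *tokens*: a start token $s$ and, for each stage $p$, an *open* token $o_p$ and a *closed* token $c_p$.
- The *meters* $m_0,\dots,m_{r+1},m_\Sigma,m_{\rm ref}$.
- A *guard* $g_m$ for each meter $m$, and one or more further guards $g_*$.
- A *ballast* $b(j)$ for each *gate* $j$. The gates are $h$, the levels, and the tokens other than $s$.

The only *predecessor* of $o_{\sf init}$ is $s$, and the only predecessor of $c_p$ is $o_p$. For $p\ne\mathsf{init}$, the predecessors of $o_p$ are the tokens $c_{p'}$ such that $p'\to p$ is an edge.

The ballasts and $s$ are called *starters*. List them as $b_1,\dots,b_J$, with $b_1=b(h)$, and put $B=J+51$.

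#### Payoffs

We define exponents $\ell(i,j)$. On the diagonal, $\ell(z,z)=-20B$, and $\ell(j,j)=-5B$ for $j\ne z$. In column $z$,
$$\ell(h,z)=-6,\qquad\ell(b_i,z)=B-i,\qquad\ell(i,z)=26\ \text{ for all remaining }i\ne z.$$
The other off-diagonal entries are as follows.

| Row | Special columns | Elsewhere |
|---|---|---|
| $z$ | $25$ at every token except $c_{\sf fin}$ | $-1$ |
| $h$ | $26$ at $b(h)$ | $-3B$ |
| starter $b_i$ | $i-B$ at $h$; $-B$ at other starters, except $\ell(b_2,b_1)=-4B$ | $B-i$ |
| level $u$ | $26$ at $b(u)$, at closed tokens, and at each $o_p$ with $u\notin U_p$ | $-20$ |
| token $q\ne s$ | $-20$ at $h$; $26$ at $b(q)$ and at tokens that are not predecessors of $q$; if $q=c_p$, also $26$ at all meters and on $Z_p$ | $4$ |
| $m_0$ | $20+\kappa$ at $y_0$; $20$ at $v_0$; $21$ at $s$ | $-20$ |
| $m_i$, $i\ge1$ | $20-\kappa$ at $y_i$; $20$ at $v_i$; $21$ at $s$ | $-20$ |
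| $m_\Sigma$ | $20$ at every $y_i$; $21$ at $s$ | $-20$ |
| $m_{\rm ref}$ | $0$ at $h$ | $1$ |
| $g_*$ | $21$ at every token | $-20$ |
| $g_m$ | $21$ at $m$, at $s$, and at open tokens | $-20$ |

Our open set of games, and the rate attached to each game in it, are
$$\mathcal U=\{A:\ |a_{ij}+\ell(i,j)|<\kappa/10\ \text{ for all }i,j\},\qquad\gamma=a_{m_\Sigma y_0}-a_{m_0y_0}\in(0.8\kappa,1.2\kappa).$$

### 4.2 Analyses

**Lemma 3.** *Every $A\in\mathcal U$ is a coordination game in which $z$ is payoff-dominant, $\frac13$-dominant, and strictly maximin. Inequality (1) for $i=z$ fails only at $j=h$. Moreover, $e_z$ is selected for all $\beta\ge0$ and $N\ge2$.*

*Proof.* Off-diagonal exponents are at least $-4B$, so $A$ is a coordination game, and $a_{zz}$ is its largest entry. The largest exponent in row $z$ is $25$. Every other row contains an exponent of at least $26$, and this is true in column $z$ for every row except $z$ and $h$. This gives both maximin claims.

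If $\beta\ge0$ and $x_z\ge\frac13$, Jensen's inequality gives $F_{\beta,z}(x)\ge F_{0,z}(x)\ge20B/3-17>5B+1$. This exceeds every payoff outside row $z$. Hence leaving the basin of $e_z$ takes at least $N-\lceil N/3\rceil+1$ mutations, while entering it from any state takes at most $\lceil N/3\rceil$. The first number exceeds the second for $N\ge2$, which implies selection by the radius–coradius theorem [5, Theorem 1]. ∎

In Lemmas 4–6 and their proofs, we assume that
$$A\in\mathcal U,\qquad t\text{ is sufficiently large},\qquad N\ge t^{4B}.\tag{2}$$
The lower bound on $t$ depends only on the program and on $k$. Choose $\lambda$ so that $D(m_{\rm ref},h)=1$. Each diagonal payoff exceeds the rest of its column by more than $50$. Hence, for $i\ne j$,
$$D(i,j)=t^{\,a_{m_{\rm ref}h}-a_{ij}}\bigl(1+O(t^{-50})\bigr)\in\bigl[t^{\ell(i,j)-\kappa/4},\,t^{\ell(i,j)+\kappa/4}\bigr].\tag{3}$$
We usually replace $\kappa/4$ by $0.1$.

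Define the total amount of water $\rho$ and the capacities $K_i$ by
$$\rho=\frac{D(m_0,y_0)}{D(m_\Sigma,y_0)},\qquad K_i=\rho\,\frac{D(m_\Sigma,y_i)}{D(m_i,y_i)}.$$
At a state $x$, the water $w_i$ and the room $f_i$ in jug $i$ are
$$w_i=\rho\,D(m_\Sigma,y_i)\,x_{y_i},\qquad f_i=K_i\,D(m_i,v_i)\,x_{v_i}.$$
The contribution of the levels to the loss of $m_\Sigma$ through the $y_i$, and to the loss of $m_i$ through $y_i$ and $v_i$, is called the *reading* of that meter. The readings are exactly
$$R_\Sigma=\frac1\rho\sum_iw_i,\qquad R_i=\frac{w_i+f_i}{K_i}.\tag{4}$$
Write $\nu=e^{-\gamma\beta}=t^\gamma$. By (3),
$$\rho=\nu\bigl(1+O(t^{-50})\bigr),\qquad K_0=1,\qquad t^{\kappa/2}\rho\le K_i\le t^{3\kappa}\quad(i\ge1).\tag{5}$$
Also $w_i\le t^{20.1}x_{y_i}$ and $f_i\le t^{20.1}x_{v_i}$. Finally, let
$$\mathcal N(\nu)=\bigl\{\lfloor\nu-1/\nu\rfloor,\ \lfloor\nu+1/\nu\rfloor\bigr\}.$$
This is $\{\lfloor\nu\rfloor\}$ unless $\nu$ is within $1/\nu$ of an integer.

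The mechanism is as follows. By Lemma 1, $V$ can hardly increase along a path with few mutations, once the starters are no longer best responses. The meter $m_{\rm ref}$ forces $V$ to be at most about $1$ at the beginning and at least about $1$ at the end. So $V$ stays near $1$. The tokens force every meter to become a best response in every stage, so all readings return to about $1$. By (4), water is then conserved and the jugs keep their capacities.

The next three lemmas make this precise. Their proofs are in Appendix A.

**Lemma 4 (Escape costs).** *Under (2):*

*(I) $C^N(e_j,e_h)\le4Nt^{-2B}$ for $j\notin\{z,h\}$;*

*(II) $C^N(e_h,e_j)\ge Nt^{-B-26}$ for $j\ne h$;*

*(III) $C^N(e_z,e_j)\ge Nt^{-32}$ for $j\ne z$, and $C^N(e_z,e_h)\le2Nt^{-30}$.*

**Lemma 5 (Accepting runs give cheap paths).** *Under (2), if $\mathcal N(\nu)\subseteq W$, then $C^N(e_h,e_z)\le Nt^{-33}$.*

**Lemma 6 (Cheap paths give accepting runs).** *Under (2), if $C^N(e_h,e_z)\le Nt^{-29}$, then $\mathcal N(\nu)\cap W\ne\emptyset$.*

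**Definition 4 (Realization).** A game *realizes* $W$ at rate $\gamma>0$ if there are constants $\nu_0,C>0$ with the following property. Whenever $\nu=e^{-\gamma\beta}\ge\nu_0$ and $N\ge\nu^C$, the state $e_1$ is selected if $\mathcal N(\nu)\subseteq W$, and $e_2$ is selected if $\mathcal N(\nu)\cap W=\emptyset$.

**Proposition 7.** *Every $A\in\mathcal U$ realizes $W$ at rate $\gamma=a_{m_\Sigma y_0}-a_{m_0y_0}$, with constants that are uniform on $\mathcal U$.*

*Proof.* With $C=5B/\kappa$ and $\nu_0$ large, (2) holds. We apply Proposition 2.

Suppose that $\mathcal N(\nu)\subseteq W$. Use the edge $h\to z$ and all edges $j\to h$ with $j\notin\{z,h\}$. By Lemmas 4 and 5, this $z$-tree costs at most $Nt^{-33}+4kNt^{-2B}<Nt^{-32}$. A tree with any other root contains an edge leaving $z$, and so costs at least $Nt^{-32}$. Thus $e_z$ is selected.

Suppose that $\mathcal N(\nu)\cap W=\emptyset$. The star directed toward $h$ costs at most $2Nt^{-30}+4kNt^{-2B}<Nt^{-29}$. Every $z$-tree contains a path from $h$ to $z$, and so costs more than $Nt^{-29}$ by Lemma 6. Now take a $j$-tree with $j\notin\{z,h\}$. Deleting the edge leaving $h$ and adding $j\to h$ gives an $h$-tree, which is strictly cheaper by Lemma 4(I) and (II). Thus $e_h$ is selected. ∎

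**Theorem 8 (Perpetual alternation under RS-BRM).** *For every $k\ge77$, there are a nonempty open set $\mathcal U$ of symmetric $k$-action coordination games and constants $n_0,C$ such that the following hold for each $A\in\mathcal U$.*

*(I) Action $1$ is payoff-dominant, $\frac13$-dominant, and strictly maximin. It satisfies (1) for every $j\notin\{1,2\}$, and $e_1$ is selected for all $\beta\ge0$ and $N\ge2$.*

*(II) Let $\gamma>0$ be the difference of two designated entries of $A$. For integers $n\ge n_0$ and $N\ge n^C$, and for every $\beta$ satisfying*
$$n+\frac1n\le e^{-\gamma\beta}\le n+1-\frac1n,$$
*the selected state is $e_1$ if $n$ is even and $e_2$ if $n$ is odd.*

*In particular, the large-population selection has no limit as $\beta\to-\infty$.*

*Proof.* Take two boxes and two non-accepting control states, one of them initial. Lead from each of these states to the other by $\mathsf{move}(1,2)$, and from the initial state to the accepting state by $\mathsf{zero}(1)$. This program recognizes the even numbers, with $d=2$.

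Its graph has $11$ stages. The game therefore has $8$ levels, $23$ tokens, $6$ meters, $7$ guards, $31$ ballasts, and the actions $z,h$, for a total of $77$. Additional guards $g_*$ give any larger $k$.

Part (I) is Lemma 3. In part (II), we have $\mathcal N(\nu)=\{n\}$ and $\nu\le n^2$. So Proposition 7 applies after doubling its constant $C$. ∎

The values of $\beta<0$ left out in (II) have finite measure, because the gap at $\nu=n$ has length $O(n^{-2})$ in $\beta$. Each of the two equilibria is therefore selected, for large $N$, on a set of asymptotic density $\frac12$ in the negative half-line. The number of switches on $[\beta,0]$ is at least $e^{\gamma|\beta|}-O(1)$.

Theorem 8 separates the two halves of [1, Theorem 11]. Raising $\beta$ eventually selects the payoff-dominant equilibrium of any coordination game that has one. Lowering $\beta$ can unseat and restore an equilibrium infinitely often, even when efficiency and safety both favor it. With two actions, such an equilibrium would be super-dominant and would be selected in large populations for every $\beta$ [1, Theorem 5].

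**Remark 1 (Fixed population size).** For fixed $N$, the selection does settle. Each comparison of two actions at a given state is decided by the sign of a sum of at most $2k$ exponentials in $\beta$. Such a sum either vanishes identically or has at most $2k-1$ real zeros. Hence at most $k^3\binom{N+k-1}{k-1}$ points cut the negative half-line into intervals on which the Markov chain does not depend on $\beta$. Theorem 8 gives at least $N^{1/C}-O(1)$ switches. For fixed $k\ge77$, the largest possible number of switches on $\beta<0$ is thus $N^{\Theta(1)}$.

## 5 Extension: General Selection Patterns

We now characterize the sets that can take the place of the even numbers.

**Theorem 9 (Realizable patterns).** *For a set $W$ of positive integers, the following are equivalent.*

*(I) $W$ is context-sensitive.*

*(II) For some $k$, there is a nonempty open set of $k$-action coordination games, each of which satisfies Theorem 8(I) and realizes $W$ at a rate equal to the difference of two of its payoffs.*

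*(III) Some coordination game with rational payoffs realizes $W$ at a rational rate.*

*Proof.* Lemma 11 in Appendix B supplies a pebble program for each context-sensitive set. So (I) implies (II), by Lemma 3 and Proposition 7. An open set contains a rational matrix, so (II) implies (III).

Assume (III). Multiplying the payoffs and $\gamma$ by a common positive integer only rescales $\beta$, so we may assume that they are all integers. Let $n$ be large. The interval
$$\bigl[(n+\tfrac13)^{1/\gamma},\,(n+\tfrac23)^{1/\gamma}\bigr]$$
has length at least $1/(3\gamma(n+1))$, and so contains a multiple $t$ of that number. Such a $t$ can be found in space $O(\log n)$. Put $\beta=-\log t$ and $N=(n+1)^{\lceil C\rceil}$. Then $\mathcal N(t^\gamma)=\{n\}$, so $n\in W$ exactly when $e_1$ is selected.

A population state occupies $O(\log n)$ bits. Its best responses are found by comparing rationals with $O(\log n)$ bits. Each cost $C^N(e_i,e_j)$ is at most $N$. The assertion $C^N(e_i,e_j)\le c$ can therefore be verified in nondeterministic space $O(\log n)$, by guessing a path one move at a time. So can its negation, since nondeterministic linear space is closed under complement [15, 16].

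A machine can thus guess and verify all $k(k-1)$ costs, and then compare the finitely many trees in Proposition 2. The finitely many small $n$ are handled by a table. This proves (I). ∎

As in [1], say that *sufficiently risk-averse agents select $e_i$* if, for each sufficiently negative $\beta$, the state $e_i$ is selected for all large $N$. Strong maximin is a sufficient condition for this. No checkable condition is both necessary and sufficient.

**Corollary 10.** *No algorithm decides, given a coordination game with integer payoffs that satisfies Theorem 8(I), whether sufficiently risk-averse agents select $e_1$.*

*Proof.* Given a Turing machine $M$, let $W$ consist of the $n$ such that $M$ does not halt on blank input within $\log_2n$ steps. This set is decidable in space $O(\log n)$. The proof of Lemma 11 computes a pebble program and its exponent $d$ from $M$. Form the integer matrix $-100d\,\ell$, which is a positive multiple of a game in $\mathcal U$.

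If $M$ never halts, then $W$ contains every $n$, and sufficiently risk-averse agents select $e_1$. Otherwise $W$ is finite, and they select $e_2$. ∎

## 6 Concluding Remarks

Under single-population best response with mutations, the known risk-averse selection theorem cannot lose one inequality of its hypothesis. Without that inequality, the large-population selection can oscillate forever on an open set of coordination games. The oscillation can follow any context-sensitive pattern, and this class is exact for rational data and population bounds polynomial in $e^{|\beta|}$.

Three questions remain. First, we have not optimized the number of actions: the least $k$ for which non-convergence occurs on an open set lies between $3$ and $77$. Second, our open sets are small, and we do not know how common the phenomenon is among random games. Third, Lemma 6 relies on every mistake having unit cost. It does not cover logit choice, under which mistakes near a tie are cheap.

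## Appendix A Deferred Proofs

### A.1 Proof of Lemma 4

(I) For $j\notin\{z,h\}$, put $j'=b_2$ if $j=b_1$, and $j'=h$ otherwise. By (3), $D(j',j)$ is the smallest off-diagonal entry in column $j$, and $D(j',j)\le t^{-2B}D(j,j')$. So $j'$ is a best response at each point of the edge $[e_j,e_{j'}]$ with $x_{j'}\ge t^{-2B}$. Hence $C^N(e_j,e_{j'})\le\lceil Nt^{-2B}\rceil$. At most two such transitions lead to $e_h$.

(II) If $1-x_h\le t^{-B-26}$, then $D_h\le t^{0.1-B}$, while all other losses are at least $t^{0.9-B}/2$. In this region $h$ is the unique best response, so only mutations decrease $x_h$.

(III) If $1-x_z\le t^{-32}$, then $D_z\le t^{-6.9}$, while all other losses are at least $t^{-6.1}/2$. This gives the lower bound in the same way.

For the upper bound, mutate $\lceil Nt^{-30}\rceil$ agents from $z$ to $o_{\sf init}$. Then move everyone from $z$ to $h$, and finally everyone from $o_{\sf init}$ to $h$. Throughout the last two phases,
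$$D_h\le t^{-5.9}x_z+t^{0.1-3B},\qquad D_i\ge t^{25.9}x_z+t^{-B}x_h\quad(i\notin\{z,h\}),$$
and $x_z+x_h\ge\frac12$. Also $D_z\ge t^{-5.1}$ in the first of these phases, and $D_z\ge t^{-1.1}$ in the second. So $h$ is a best response throughout both. ∎

### A.2 Proof of Lemma 5

By (5), $n=\lfloor\rho\rfloor$ belongs to $\mathcal N(\nu)$, so it is accepted. Traverse the loading loop $n$ times and then follow an accepting run. This gives a walk from $\mathsf{init}$ to $\mathsf{fin}$ whose stages can be performed exactly with $\rho$ units of water and capacities $K_i$. The walk has $O(n^d)=O(t^{0.02})$ stages.

We describe real-valued states. Each is implemented by rounding its coordinates other than $x_h$ down to multiples of $1/N$, with the remainder placed on $h$. This preserves zero coordinates and changes each loss by at most $t^{-2B}$.

**Step 1: Installing the starters.** We give each ballast $b(j)$ the mass $1/D(j,b(j))$, and give $s$ the mass $t^{-20}$.

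First mutate mass $t^{-50}$ from $h$ to $b_1$. From now until the end of this step, every non-starter has loss at least $t^{-24.1}/2$.

For $i=1,\dots,J$ in turn, raise $x_z$ by mutation to $t^{2(i-B)}$. Then move agents from $h$ to $b_i$ until $b_i$ has its prescribed mass. During these moves,
$$D_{b_i}\le3t^{i-B+0.1}\le3t^{-50.9},\qquad D_{b_{i'}}\ge\tfrac12t^{i-B+0.9}\quad(i'\ne i).$$
The second bound comes from column $h$ when $i'>i$, and from column $z$ when $i'<i$. So these moves are free.

Finally raise $x_z$ by mutation to $t^{-50}$. The whole step costs at most $2Nt^{-50}$.

**Step 2: Layouts.** A *layout* is a state in which:

- $x_z=t^{-50}$, the ballasts have their prescribed masses, and the guards have mass zero;
- each token and each meter has mass $0$ or $t^{-20}$, and is called *present* in the latter case;
- each level has mass at most $t^{-19.9}$;
- the remaining mass is on $h$.

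A layout is *admissible* if:

(a) some token is present;

(b) for each meter $m$, either $m$, or $s$, or an open token is present;

(c) either $s$ is present or all readings (4) are at least $1$.

Step 1 ends at an admissible layout.

Put $P_{m_{\rm ref}}=1$. For the other meters, the gates, and the guards, put
$$P_i(x)=\sum_{j\ne z:\ \ell(i,j)>19}D(i,j)x_j.$$
If $x_z\le t^{-50}$ and $x_j\le2t^{-19.9}$ for all $j\notin\{z,h\}$, then (3) gives
$$|D_i(x)-P_i(x)|\le t^{-15.5}.\tag{6}$$

At an admissible layout, every $P_i$ is at least $1$. For gates this is due to the ballast, for guards to (a) and (b), and for meters to (c). Guards in fact have $P_i\ge2$. Starters have loss at least $2$, because of $x_z$. So does $z$, provided a token other than $c_{\sf fin}$ is present.

**Step 3: Elementary changes.** Consider two admissible layouts, each with a token other than $c_{\sf fin}$ present. Suppose they differ only at $h$ and at one level, token, or meter $j$. We claim that one can pass from the first to the second at cost at most $Nt^{-33.8}$ in each of the following cases:

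(i) $x_j$ decreases;

(ii) $x_j$ increases, $j$ is a gate, and $P_j=1$;

(iii) $x_j$ increases, $j$ is a meter, $s$ is absent, and all readings equal $1$.

Let $u$ be the destination of the moving agents, so that $u=h$ in case (i) and $u=j$ otherwise. Put $\delta=t^{-14}$. Apply the following adjustment to both layouts, compensating at $h$.

| Destination $u$ | Adjustment |
|---|---|
| a gate | multiply $x_{b(u)}$ by $1-\delta$ |
| $m_0$ | multiply $x_{y_0}$ and $x_{v_0}$ by $1-\delta$ |
| $m_i$, $i\ge1$ | multiply $x_{v_i}$ by $1-\delta$ |
| $m_\Sigma$ | multiply $x_{y_1},\dots,x_{y_{r+1}}$ by $1-\delta$ |
| $m_{\rm ref}$ | multiply all level and ballast masses by $1+\delta$ |

After the adjustment, $P_u\le1$ and $P_u\le P_i-\delta/3$ for every $i\ne u$ for which $P_i$ is defined. This is immediate in the first and last rows of the table. For the middle three rows, (5) gives $w_0\le\rho/10$ and $w_i\le K_i/10$ for $i\ge1$. So the reading of $u$ falls by at least $\delta/2$, and every other reading falls by at most $\delta/10$.

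By (6), $u$ is the unique best response at both adjusted states, also after rounding. Losses are linear, so $u$ is the unique best response on the segment between them. Make the adjustment by mutations, traverse the segment for free, and undo the adjustment by mutations. The cost is at most $2k(N\delta t^{-19.9}+1)\le Nt^{-33.8}$, which proves the claim.

**Step 4: Following the walk.** While $s$ is the only token present, use case (ii) to raise the levels until the tank holds $\rho$, the other jugs hold nothing, and $f_i=K_i-w_i$ for all $i$. All readings now equal $1$. For each successive stage $p$ of the walk, perform these operations:

1. Add $o_p$. The only other token present is one of its predecessors.
2. Remove that predecessor and all meters.
3. Raise the levels in $U_p$ to their values at the end of the stage. Then lower the other levels to theirs.
4. Add $c_p$. All meters and all levels in $Z_p$ have mass zero at this point.
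5. Add each meter.
6. Remove $o_p$.

All layouts visited are admissible. In operation 3, this is because raising precedes lowering. Every change is covered by Step 3, except the removal of $o_{\sf fin}$. There are at most $t^{0.1}$ changes.

**Step 5: Reaching $e_z$.** To remove $o_{\sf fin}$, first make the adjustment for $u=h$. Send each agent leaving $o_{\sf fin}$ to $h$ if $h$ is a best response, and to $z$ otherwise.

If all of them went to $h$, the estimates of Step 3 would show that $h$ beats every action other than $z$ by at least $\delta/4$. Redirecting agents from $h$ to $z$ increases the losses of those actions, since $D(i,z)>D(i,h)$ for $i\ne z$. It increases $D_h$ by at most $t^{-25.9}$. Thus $\mathrm{BR}\subseteq\{z,h\}$ throughout, and these moves are free.

Now $D_z\le t^{-0.9}$, and every other loss is at least $\frac12$. Move everyone from $h$ to $z$. This lowers $D_z$ and raises all other losses.

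Then move the remaining agents to $z$, taking those at $b(h)$ last. Losses other than $D_z$ and $D_h$ are now at least $t^{25}$. We have $D_h\ge\frac12$ until only $b(h)$ and $z$ are in use. After that, $D_z\le D_h$, because $D(z,b(h))<D(h,b(h))$. So all these moves are free.

The total cost is at most $2Nt^{-50}+Nt^{-33.7}\le Nt^{-33}$. ∎

### A.3 Proof of Lemma 6

Fix a path from $e_h$ to $e_z$ of cost at most $Nt^{-29}$. Mutations move a total mass of at most $t^{-29}$ along it. Put $\theta=t^{-23}$, and call an action *high* when its mass exceeds $2\theta$.

**Step 1: Rough bounds on $V$.** Let $T$ be the first time at which $z$ is a best response. Up to time $T$, we have $x_z\le t^{-29}$. Hence $V\le D_{m_{\rm ref}}\le t^{1.2}$.

Let $T_0\le T$ be the least time such that no starter is a best response during $[T_0,T)$. Either $T_0=0$, or a starter is a best response at time $T_0-1$. Starter rows have exponents at least $51$ at all tokens other than $s$. In either case, all these tokens have mass below $\theta$ at time $T_0$.

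From now on, we consider only times in $[T_0,T]$. Non-starter rows of $D$ have entries at most $t^{26.1}$. So Lemma 1 gives
$$V(\tau')\le V(\tau)+t^{-2.9}\qquad(\tau\le\tau').\tag{7}$$
Since $V(T)=D_z\ge t^{-1.1}(1-t^{-29})$, we obtain $t^{-1.2}\le V\le t^{1.2}$ throughout. We record three facts.

*Blocking.* If $\ell(i,j)\ge25$ and $x_j\ge\theta$, then $i$ is not a best response. Indeed, $D_i\ge t^{1.9}$.

*Guarding.* At every time, some token is high. Also, for each meter $m$, either $m$, or $s$, or an open token is high. Otherwise the corresponding guard would have loss at most $2k\theta t^{21.1}+t^{-19.9}+t^{-2.9}<t^{-1.2}$.

*Growth.* Suppose that $x_j<\theta$ at time $\tau$, and that $j$ is high at a later time $\tau'$. Then there is $\tau''\in(\tau,\tau')$ at which $j$ is a best response and is not high, and such that $x_j\ge\theta$ throughout $[\tau'',\tau']$. To see this, take the last time before $\tau'$ at which $x_j<\theta$. As $t^{-29}+1/N<\theta$, mutations alone cannot then make $j$ high. Take $\tau''$ to be the start of the first subsequent zero-cost move into $j$.

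**Step 2: Extracting a walk.** At time $T$, blocking and guarding show that $c_{\sf fin}$ is high.

Suppose that a token $q\ne s$ is high at some time. Growth gives an earlier time at which $q$ is a best response and is not high. At that time, blocking and guarding show that a predecessor of $q$ is high. Iterating backward must end at $s$.

We obtain a walk $\mathsf{init}=p_0,p_1,\dots,p_L=\mathsf{fin}$ in the stage graph and times
$$\alpha_0<\alpha_0'<\alpha_1<\alpha_1'<\dots<\alpha_L<\alpha_L'<\alpha_{L+1}=T$$
with the following properties:

- At $\alpha_l$, the token $o_{p_l}$ is a best response and is not high. Its mass is at least $\theta$ on $[\alpha_l,\alpha_l']$.
- At $\alpha_l'$, the token $c_{p_l}$ is a best response. Its mass is at least $\theta$ on $[\alpha_l',\alpha_{l+1}]$.

At $\alpha_l'$, every meter has mass below $\theta$, by blocking. At $\alpha_{l+1}$, neither $s$ nor any open token is high. This follows from row $o_{p_{l+1}}$ if $l<L$, and from row $z$ if $l=L$. By guarding, every meter is then high. Growth now gives, for $0\le l\le L$:

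$$\text{each meter is a best response, and is not high, at some time in }(\alpha_l',\alpha_{l+1}).\tag{8}$$

**Step 3: Sharp bounds on $V$.** At $\alpha_0$, the token $o_{\sf init}$ is a best response. Its exponents are at least $4$ outside columns $h$ and $o_{\sf init}$. So the mass outside $h$ is at most $t^{-2.7}+2\theta$, and $V(\alpha_0)\le D_{m_{\rm ref}}\le1+2t^{-1.6}$.

Next apply (8) to $m_{\rm ref}$ with $l=L$. All off-diagonal entries in that row are at least $1$. So $V\ge1-2\theta$ at some time after $\alpha_L$. By (7),
$$|V-1|\le t^{-1.5}\qquad\text{on }[\alpha_0,\alpha_L].\tag{9}$$

**Step 4: Conservation of water.** Fix $l<L$, and let $m\ne m_{\rm ref}$ be a meter. At $\alpha_{l+1}$, the token $s$ is not high. So $D_m$ exceeds the reading of $m$ by at most $2\theta t^{21.1}+t^{-19.9}+t^{-2.9}$. As $D_m\ge V$, the reading is at least $1-t^{-1.4}$.

By (8) and (9), the reading is at most $1+t^{-1.5}$ at some time in $(\alpha_l',\alpha_{l+1})$. On this interval $c_{p_l}$ blocks all levels, so only mutations can raise the reading. Hence it is at most $1+t^{-1.4}$ at $\alpha_{l+1}$.

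Put $\varepsilon=1/t$. By (4) and (5), at time $\alpha_{l+1}$,
$$\Bigl|\sum_iw_i-\rho\Bigr|\le\varepsilon,\qquad|w_i+f_i-K_i|\le\varepsilon\quad\text{for all }i.\tag{10}$$

Blocking yields two more facts, in which levels are measured by $w_i$ and $f_i$. First, the levels in $Z_{p_l}$ are at most $\varepsilon$ at $\alpha_{l+1}$. Indeed, their masses are below $\theta$ at $\alpha_l'$, and they are blocked from then until $\alpha_{l+1}$. Second, the levels outside $U_{p_l}$ increase by at most $\varepsilon$ from $\alpha_l$ to $\alpha_{l+1}$, since they are blocked on that whole interval.

**Step 5: Comparison with exact pouring.** Define ideal contents $\bar w_i$ by starting with $\rho$ in the tank and following the walk formally, ignoring signs and capacities. Thus $\mathsf{fill}(i)$ transfers $1-\bar w_0$ from jug $i$ to the scoop, and $\mathsf{pour}(i,j)$ transfers $\bar w_i$ from $i$ to $j$. For $l<L$, let
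$$E_l=\sum_i|w_i-\bar w_i|,$$
with $w$ taken at time $\alpha_{l+1}$ and $\bar w$ taken after stage $p_l$. Step 4 gives $E_0\le(2r+3)\varepsilon$.

Consider a stage with $1\le l<L$. If neither level of jug $i$ belongs to $U_{p_l}$, then $w_i$ and $f_i$ each increase by at most $\varepsilon$. By (10), $w_i$ changes by at most $3\varepsilon$. This covers all jugs in a $\mathsf{test}$ stage.

In a $\mathsf{fill}$ or $\mathsf{pour}$ stage, it covers all but two jugs. By (10), the combined content of those two changes by at most $(3r+2)\varepsilon$. The condition on $Z_{p_l}$ puts one of them within $2\varepsilon$ of its ideal content.

In either case $E_l\le E_{l-1}+6(r+1)\varepsilon$. Consequently,
$$E_l\le t^{-1/2}\qquad\text{whenever }l<L\text{ and }l\le t^{0.1}.\tag{11}$$

**Step 6: The walk is an accepting run.** Let $n$ be the number of traversals of the loading loop. After $j$ traversals, the ideal tank content is $\rho-j$, while the actual content is nonnegative. By (11), the walk cannot complete $\lfloor\rho+t^{-1/2}\rfloor+1$ traversals. So $n\le\rho+t^{-1/2}$.

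After the stage $\mathsf{pour}(r+1,0)$, the ideal scoop content is $\rho-n$. The actual content is at most $1+\varepsilon$, by (10). Hence
$$\rho-1-2t^{-1/2}\le n\le\rho+t^{-1/2}.$$
Since $1/\nu\ge t^{-0.02}$, (5) places $n$ in $(\nu-1-1/\nu,\ \nu+1/\nu]$. Thus $n\in\mathcal N(\nu)$.

When the program begins, the ideal scoop is empty, box $1$ holds $n$, and the other boxes are empty. After each instruction, the ideal scoop is empty again and the ideal box contents are integers.

Suppose that one of the first $n^d+1$ instructions of the walk is illegal, and take the first such instruction. It ends within $O(t^{0.02})$ stages, so (11) applies. An illegal $\mathsf{move}$ produces an ideal content of $-1$, whereas the actual content is nonnegative. An illegal $\mathsf{zero}$ tests a box of ideal content at least $1$, whereas the actual content is at most $\varepsilon$. Both contradict (11).

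No run has $n^d+1$ instructions. So the walk contains at most $n^d$ instructions, and all of them are legal. It ends at $\mathsf{fin}$, and therefore $n\in W$. ∎

## Appendix B Auxiliary Lemma

The following is the classical simulation of space-bounded machines by counters [13]. We include the argument because our total number of pebbles is fixed.

**Lemma 11.** *Every context-sensitive set is recognized by a pebble program.*

*Proof.* Take a nondeterministic machine that accepts the set in space $O(\log n)$. By adding a step counter, we may assume that every branch stops after $n^{O(1)}$ steps. Represent its tape by two binary stacks of height $O(\log n)$.

The program first empties box $1$ alternately into a *pool* and into a second box, starting with the pool. This reveals the last binary digit of $n$. It leaves $\lfloor n/2\rfloor$ pebbles in the second box and at least $n/2$ in the pool. From then on, boxes act as counters: an increment takes a pebble from the pool, and a decrement returns one. Repeated halving of the second box reveals the remaining digits, which are pushed onto a stack.

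Distribute the bits of each stack cyclically over $c$ counters, and keep the stack height modulo $c$ in the control state. Each counter stores its bits as a binary number with a leading $1$. For a large enough constant $c$, each counter is $O(\sqrt n)$, so the pool is never exhausted when $n$ is large. Pushing and popping amount to doubling and halving a counter through an auxiliary box. Each takes $O(n)$ instructions. Thus the program simulates the machine, and all its runs have length $n^{O(1)}$. ∎
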